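# A Short Proof of Consistency for Block Segmentation in High-Dimensional VAR Models, With Corrected Tuning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The block segmentation scheme (BSS) of Safikhani, Bai, and Michailidis locates structural breaks in a sparse Gaussian vector autoregression (VAR). Their main theorem bounds the localization error by $Kd\log p$, where $p$ is the dimension and $d$ the sparsity. We give a short proof covering all three steps of the algorithm, using one tail bound for Gaussian quadratic forms and one elementary lasso inequality. Under the original assumptions, with sample size $n$ satisfying $\log n=O(\log p)$, it gives the sharper bound $K\log p$. The first-step penalties have to be corrected, because each of the two displayed values can leave the algorithm with no candidate break. We rescale the sparsity penalty and use the alternative fusion penalty mentioned in the original article. A separate argument covers the displayed fusion penalty under an additional spacing condition.

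**KEYWORDS:** Block segmentation; Fused lasso; Localization rate; Structural breaks; Vector autoregression

## 1. Introduction

Long multivariate recordings seldom obey one law from start to finish. A tractable description lets the transition matrices of a VAR model change at a few unknown times, which must then be estimated from the data.

Two families of methods are relevant here. The first uses a total variation penalty to propose candidate breaks. It includes Harchaoui and Lévy-Leduc (2010) for means, Chan, Yau, and Zhang (2014) for univariate autoregressions, and Safikhani and Shojaie (2020) for sparse VAR models. The second refines a preliminary estimate by a local search. Wang et al. (2019) obtain an error of order $d\log(n\vee p)$ in this way for VAR models with nonvanishing jumps. Rates free of the sparsity are known for plug-in searches in mean shift models (Kaul et al. 2021) and in regression (Xu et al. 2022).

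Safikhani, Bai, and Michailidis (2021), henceforth SBM, combine the two approaches and save computation by working on blocks of time points. Their main result is their Theorem 3, which builds on their Theorems 1 and 2. They describe its proof as involving a collection of technical lemmas and the verification of restricted eigenvalue and deviation conditions. We have not seen the supplement containing that proof, and our comparison rests on this description.

This article proves all three theorems from two lemmas. Three observations keep the argument short.

1. The windows on which a lasso is analyzed are much longer than $d^2\log p$. Entrywise control of sample moments therefore suffices, and no covering argument is needed.
2. A fused lasso fit that is constant on an interval nearly solves an ordinary lasso there. One deterministic lemma thus serves all three steps, without Karush–Kuhn–Tucker conditions.
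3. The screening criterion is a sum over candidates, so minimizing it over subsets amounts to thresholding.

We retain SBM's algorithm and their Assumptions A1–A5, in their high-dimensional regime. We cannot retain the first-step penalties displayed in their Theorem 1, since the conclusions can fail with those values (Proposition 1). Section 4 gives the correction.

Several ingredients are borrowed. Lemma 2 is the usual lasso cone argument (Bickel, Ritov, and Tsybakov 2009), combined with the entrywise perturbation of the Gram matrix in van de Geer and Bühlmann (2009). We recall the device of inserting the true parameter into the fused fit from Safikhani and Shojaie (2020). Lemma 1 uses the spectral bound of Basu and Michailidis (2015) and the standard dwell-time argument for switched linear systems.

Section 2 sets up the model, Section 3 recalls the algorithm, and Section 4 states the results. Appendices A and B contain the complete proof under the corrected tuning. Appendix C, which that proof does not use, concerns the displayed penalties.

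## 2. Model Formulation

We observe $y_0,\dots,y_T\in\mathbb R^p$. Put $n=T-q+1$ and $Y_{t-1}=(y_{t-1}',\dots,y_{t-q}')'$. The breaks are $0=t_0<t_1<\dots<t_{m_0}<t_{m_0+1}=T$, with $m_0\ge1$. Segment $S_j$ consists of the times $t\ge q$ in $[t_{j-1},t_j)$, and $T$ belongs to the last segment. Regime $j$ is the stable VAR($q$) model

$$y_t=\Phi_jY_{t-1}+\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}{\sim}N(0,\sigma^2I_p),\tag{1}$$

where $\Phi_j=(\Phi^{(1,j)},\dots,\Phi^{(q,j)})$. Stability means that $\Pi_j(z)=I-\sum_l\Phi^{(l,j)}z^l$ is invertible for $|z|\le1$.

SBM's description admits two readings, and we cover both. In the *concatenated* model, the segments are cut from independent stationary processes. In the *recursive* model, (1) runs through the breaks, with the first regime extended to the infinite past.

The order $q$ and the variance $\sigma^2$ are fixed, while $p$, $m_0$ and the sparsity may grow. SBM work with $p\gg T$. We assume throughout only that $\log n=O(\log p)$.

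*Notation:* The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Let $d_j$ count the nonzero entries of $\Phi_j$, and set

$$d=\max_jd_j,\qquad \Delta=\min_j(t_j-t_{j-1}),\qquad L=\log p.$$

Intervals consist of integers, and window lengths and medians are rounded. For an interval $I$, write

$$Q_I(\psi)=\sum_{t\in I}\|y_t-\psi Y_{t-1}\|_2^2,\qquad W_I(\psi)=\sum_{t\in I}(y_t-\psi Y_{t-1})Y_{t-1}'.$$

Finally, $\widehat\psi(I,\eta)$ is any minimizer of $Q_I(\psi)+|I|\eta\|\psi\|_1$.

## 3. The BSS Algorithm

**Block fused lasso step.** Cut $[q,T]$ into consecutive blocks $J_1,\dots,J_N$ of length $b$, the last possibly shorter. With $\beta_0=0$, let $\widehat\beta$ minimize

$$\mathcal F(\beta)=\sum_{i=1}^N\big\{Q_{J_i}(\beta_i)+\mu\|\beta_i-\beta_{i-1}\|_1+\rho b\|\beta_i\|_1\big\}.\tag{2}$$

This is $n$ times SBM's criterion (4), with $\mu=n\lambda_{1,n}$ and $\rho=n\lambda_{2,n}/b$. The candidate set $\widehat{\mathcal A}$ consists of the first points of the blocks $J_i$, $i\ge2$, for which $\widehat\beta_i\ne\widehat\beta_{i-1}$.

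**Local screening step.** For a candidate $s$, let $I_s^-=[s-a,s)$, $I_s^+=[s,s+a)$ and $I_s=I_s^-\cup I_s^+$. Candidates with $I_s\not\subset[q,T]$, for which the criterion is undefined, are dropped. Put $\widehat\psi_s^\pm=\widehat\psi(I_s^\pm,\eta_s^\pm)$ and $\widehat\psi_s=\widehat\psi(I_s,\eta_s)$. The retained set $\widetilde{\mathcal A}$ minimizes, over sets $A$ of candidates,

$$\mathrm{LIC}(A)=\sum_{s\in A}\big\{Q_{I_s^-}(\widehat\psi_s^-)+Q_{I_s^+}(\widehat\psi_s^+)+\omega\big\}+\sum_{s\notin A}Q_{I_s}(\widehat\psi_s).\tag{3}$$

**Exhaustive search step.** Partition $\widetilde{\mathcal A}$ into as few clusters $\mathcal B_1,\mathcal B_2,\dots$ of diameter at most $2a$ as possible, numbered from left to right. Let $s_j$ be the median of $\mathcal B_j$, and put $l_j=\min\mathcal B_j-a$ and $u_j=\max\mathcal B_j+a$. Fit

$$\widetilde\psi_j^-=\widehat\psi([s_j-R,s_j),\widetilde\eta),\qquad \widetilde\psi_j^+=\widehat\psi([s_j,s_j+R),\widetilde\eta).$$

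The final estimate $\widetilde t_j^f$ minimizes

$$V_j(s)=Q_{[l_j,s)}(\widetilde\psi_j^-)+Q_{[s,u_j)}(\widetilde\psi_j^+),\qquad l_j<s<u_j.\tag{4}$$

## 4. Consistency of the BSS Estimator

The following are SBM's assumptions. Our $d,r,a,b,R,\omega$ are their $d_n^\star,n\gamma_n,a_n,b_n,\widetilde R_n,\omega_n$.

**A1.** The eigenvalues of the spectral densities of the regimes are uniformly bounded above and away from zero.

**A2.** Each row of each $\Phi_j$ has $o(p)$ nonzero entries, and $\|\Phi_j\|_\infty\le M_\Phi$.

**A3.** For a constant $\nu>0$, all jumps satisfy $\|\Phi_{j+1}-\Phi_j\|_F\ge\nu$. For a sequence $r=o(n)$,
$$\Delta/r\to\infty,\qquad \limsup b/r<1/12,\qquad d\sqrt{L/r}\to0.$$

**A4.** $\omega=rd^3=o(a)$ and $R=d^2a^2/L\le\Delta/4$.

**A5.** Let $c$ be a large constant and $K_1\ge1$ a constant. (a) If $s$ is within $K_1r$ of a break, then $\eta_s^\pm=c\sqrt{dr/a}$ and $\eta_s=\eta_s^\pm+cd$. (b) If $(s-a,s+a)$ contains no break, then $\eta_s^\pm=\eta_s=c\sqrt{L/a}$.

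*Remark 1.* SBM write the lower bound in A1 with a supremum over frequencies. Taking it uniform costs nothing, because it follows from the upper bound. Indeed, the density is $(\sigma^2/2\pi)\Pi_j^{-1}(\Pi_j^{-1})^*$ on the unit circle, so the upper bound controls the operator norms of the Taylor coefficients $\Psi_l$ of $\Pi_j^{-1}$. The identities $\Phi^{(l,j)}=\Psi_l-\sum_{i<l}\Phi^{(i,j)}\Psi_{l-i}$, $l\le q$, then bound $\Pi_j$.

For the first step, let $C_1,C_2$ be large constants and suppose that

$$\rho\ge C_2\sqrt{L/r},\qquad d\rho\to0.\tag{5}$$

We consider two ranges for the fusion penalty.

**T1.** Condition (5) holds and $0\le\mu\le\rho r/16$.

**T2.** Condition (5) holds and $C_1\sqrt{nL}\le\mu\le\rho\Delta/4$.

Condition T1 places no further restriction on the model. Under A3 it is met, for $C_2$ large, by

$$\lambda_{1,n}=O\Big(\sqrt{\gamma_n\log p/n}\Big),\qquad \lambda_{2,n}=C_2\frac{b}{n}\sqrt{\frac{\log p}{n\gamma_n}}.\tag{6}$$

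This $\lambda_{1,n}$ is the alternative that SBM mention just after their Theorem 1. For $b=1$, this $\lambda_{2,n}$ is the choice of Safikhani and Shojaie (2020). For $b\asymp r$, both orders agree with those used by Bai, Safikhani, and Michailidis (2022) for a related algorithm.

The first theorem says that no break is missed.

**Theorem 1.** Assume either A1–A3 and T1, or A1–A4 and T2. With probability tending to one, every break is within distance $r$ of a point of $\widehat{\mathcal A}$, and $|\widehat{\mathcal A}|\ge m_0$.

The second says that screening recovers the number of breaks.

**Theorem 2.** Assume A1–A5, and T1 or T2. With probability tending to one, every break is within $r$ of a point of $\widetilde{\mathcal A}$, every point of $\widetilde{\mathcal A}$ is within $a$ of a break, and there are exactly $m_0$ clusters.

The third is the main result.

**Theorem 3.** Assume A1–A5, and T1 or T2. Let $\widetilde\eta=c\sqrt{L/R}$ with $c$ large. There is a constant $K$ such that, with probability tending to one, BSS returns $m_0$ estimates and

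$$\max_{1\le j\le m_0}|\widetilde t_j^f-t_j|\le K\log p.$$

Since $d\ge1$, this implies SBM's bound $Kd\log p$.

*Remark 2.* SBM's results on parameter estimation follow under the same conditions. After deleting the $a$-neighborhoods of the estimates, the $j$th remaining interval $I_j$ lies in $S_j$ and has length at least $\Delta/2$. For $\eta=C\sqrt{\log(p^2q)/|I_j|}$ with $C$ large, (11) and Lemma 2 below bound the entrywise $\ell_k$ error of $\widehat\psi(I_j,\eta)$ by $O(d_j^{1/k}\eta)$, for $k=1,2$. This is their Corollary 1. When $\Delta\asymp n$, their pooled estimator splits into boundedly many such problems, which gives their Theorem 4.

### 4.1. Tuning Parameter Considerations

In the text available to us, Theorem 1 of SBM displays

$$\lambda_{1,n}=2C_1\sqrt{\log(np^2q)/n},\qquad \lambda_{2,n}=C_2(b/n)\sqrt{\log p}.\tag{7}$$

The second value is probably a misprint for the one in (6). The first is too large for short segments.

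**Proposition 1.** In each of the following cases, $\widehat{\mathcal A}$ is empty with probability tending to one.

(i) A1–A3 hold, $b\ge L$, $\lambda_{2,n}$ is as in (7), and $\lambda_{1,n}\ge0$ is arbitrary.

(ii) The data follow a particular model satisfying A1–A4 with $d=1$ and $\Delta=\lceil\sqrt{nL}\rceil$, $\lambda_{1,n}$ is as in (7) with $C_1$ large, and $\lambda_{2,n}\ge0$ is arbitrary.

The displayed $\lambda_{1,n}$ therefore requires an extra condition, and T2 supplies one. With $\lambda_{2,n}$ from (6), T2 holds for that $\lambda_{1,n}$ when $\Delta\ge Cn\sqrt{\gamma_n}$ for a large $C$, in particular when $\Delta\asymp n$. With a suitable $\rho$, it holds whenever $\Delta/(d\sqrt{nL})\to\infty$. By (ii), the scale $\sqrt{nL}$ cannot be lowered for bounded $d$.

## 5. Concluding Remarks

Once the first-step penalties are corrected, the consistency of BSS reduces to one concentration event and one lasso inequality. We have kept A5, whose tuning depends on the unknown break locations, and the proof of Theorem 2 uses that dependence. Data-driven tuning and vanishing jumps are not treated here.

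## Appendix A: Technical Lemmas

Throughout, $n$ is large and all bounds are uniform in $j$. Constants $C$ may change from line to line. Those in this appendix do not depend on $c$, $C_1$ or $C_2$. We often use $\|\Phi_j\|_1\le M_\Phi d$.

By A1 and Parseval's identity, there are constants $0<\kappa<\bar\kappa$ such that any stack of consecutive observations from a stationary regime has covariance spectrum in $[\kappa,\bar\kappa]$. Let $\Gamma_j$ be the stationary covariance of $Y_t$ in regime $j$.

For $t\in S_j$, put $e_t=y_t-\Phi_jY_{t-1}$ and $Z_t=(y_t',Y_{t-1}',e_t')'$. Let $\Sigma_t$ be the covariance of the same vector in the stationary regime $j$. Its $(Y,Y)$ block is $\Gamma_j$ and its $(e,Y)$ block is zero.

**Lemma 1.** Under A1–A3, there are constants $C_0,K_0\ge1$ such that the following hold on an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$.

(a) For every interval $I$ meeting at most two segments,
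$$\Big\|\sum_{t\in I}(Z_tZ_t'-\Sigma_t)\Big\|_\infty\le C_0\big(\sqrt{|I|L}+L\big).$$
If $\Delta\ge\sqrt n$, this holds for all intervals.

(b) If $I\subset S_j$ avoids the first $q$ points of $S_j$, $|I|\ge K_0L$ and $i=j\pm1$, then
$$Q_I(\Phi_i)-Q_I(\Phi_j)\ge\kappa\nu^2|I|/2.$$

*Proof.* We first show that

$$\big\|\mathrm{Cov}\big((Z_t)_{t=q}^T\big)\big\|_{\rm op}\le C,\qquad \sum_{t\in S_j}\|\mathrm{Cov}(Z_t)-\Sigma_t\|_{\rm op}\le C.\tag{8}$$

Let $F_j$ be the companion matrix of regime $j$, so that $F_j\Gamma_jF_j'\preceq\Gamma_j$. The matrix $\Gamma_j-F_j^q\Gamma_j(F_j^q)'$ is the stationary conditional covariance of $Y_t$ given $Y_{t-q}$. It is a Schur complement in the covariance of $2q$ consecutive observations, so it dominates $\kappa I\succeq(\kappa/\bar\kappa)\Gamma_j$. Iterating gives $\|F_j^l\|_{\rm op}\le C\theta^l$ for a constant $\theta<1$. In particular, $\|\Phi_j\|_{\rm op}\le C$, so $(Z_t)_t$ is the image of $(y_t)_t$ under a linear map of bounded norm.

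In the concatenated model, (8) follows at once. The covariance of $(y_t)_t$ is block diagonal, and at most $q$ terms of the sum are nonzero.

In the recursive model, a product of $l$ successive companion matrices involves at most $2+l/\Delta$ regimes. Its norm is at most $C^{2+l/\Delta}\theta^l\le C^2\theta^{l/2}$. Summing over lags bounds the norm of the map from $(\varepsilon_t)_t$ to $(y_t)_t$, which gives the first part of (8). Within $S_j$,
$$\mathrm{Cov}(Y_t)-\Gamma_j=F_j\{\mathrm{Cov}(Y_{t-1})-\Gamma_j\}F_j',$$
so these differences decay geometrically. The second part follows because $Z_t$ is a bounded linear function of the independent pair $(Y_{t-1},\varepsilon_t)$.

We now use the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1). For a centered Gaussian vector $X$, a symmetric matrix $M$ and $x>0$, it states that, with probability at least $1-2e^{-x}$,
$$|X'MX-\mathbb EX'MX|\le C\|\mathrm{Cov}(X)\|_{\rm op}\big(\|M\|_F\sqrt x+\|M\|_{\rm op}x\big).$$
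Apply it to $(Z_t)_{t\in I}$ and the block diagonal matrix with $|I|$ copies of $M$. With the same probability,

$$\Big|\sum_{t\in I}(Z_t'MZ_t-\mathbb EZ_t'MZ_t)\Big|\le C\|M\|_F\big(\sqrt{|I|x}+x\big).\tag{9}$$

We need (9) for at most $n^2$ intervals and $O(p^2)$ fixed matrices per interval. A union bound permits $x=CL$.

For (a), take the forms that select single entries of $Z_tZ_t'$. By (8), centering at $\Sigma_t$ costs $C$ for each segment met. If $\Delta\ge\sqrt n$, any interval meets at most $2+\sqrt{|I|}$ segments.

For (b), put $\delta=\Phi_i-\Phi_j$ and take the form $\|\delta Y_{t-1}\|_2^2-2e_t'\delta Y_{t-1}$, whose sum over $I$ is $Q_I(\Phi_i)-Q_I(\Phi_j)$. Its matrix has Frobenius norm at most $(1+2/\nu)\|\delta\|_F^2$. On $I$ we have $\mathbb Ee_tY_{t-1}'=0$ in both models. Hence (8) and (9) bound the sum below by
$$\big(\kappa|I|-C\sqrt{|I|L}-CL\big)\|\delta\|_F^2,$$
which proves (b) for $K_0$ large. ∎

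All remaining arguments are deterministic and take place on $\mathcal E$. Expanding the square gives

$$Q_I(\psi)-Q_I(\chi)=\sum_{t\in I}\|(\psi-\chi)Y_{t-1}\|_2^2-2\langle\psi-\chi,W_I(\chi)\rangle.\tag{10}$$

For $I\subset S_j$ with $|I|\ge L$, and any matrix $D$, Lemma 1(a) and Hölder's inequality give

$$\|W_I(\Phi_j)\|_\infty\le2C_0\sqrt{|I|L},\tag{11}$$

$$\sum_{t\in I}\|DY_{t-1}\|_2^2\ge\kappa|I|\,\|D\|_F^2-2C_0\sqrt{|I|L}\,\|D\|_1^2.\tag{12}$$

For $I$ meeting at most two segments, the entries of $\sum_{t\in I}Z_tZ_t'$ are $O(|I|+L)$. Therefore

$$\|W_I(\chi)\|_\infty\le C(1+\|\chi\|_1)(|I|+L),\tag{13}$$

$$|Q_I(\psi)-Q_I(\chi)|\le C(1+\|\psi\|_1+\|\chi\|_1)(|I|+L)\|\psi-\chi\|_1.\tag{14}$$

**Lemma 2.** Assume A1–A3. Let $I$ be an interval with $h=|I\cap S_j|\ge r/2$, and let $\lambda>0$ satisfy $\|W_I(\Phi_j)\|_\infty\le\lambda/8$. Suppose that $\psi=\Phi_j+D$ obeys

$$Q_I(\psi)+\lambda\|\psi\|_1\le Q_I(\Phi_j)+\lambda\|\Phi_j\|_1+\tfrac\lambda4\|D\|_1.\tag{15}$$

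Then, on $\mathcal E$,
$$\|D\|_F\le\frac{C\sqrt{d_j}\,\lambda}{h},\qquad \|D\|_1\le\frac{Cd_j\lambda}{h},\qquad |Q_I(\psi)-Q_I(\Phi_j)|\le\frac{Cd_j\lambda^2}{h}.$$

*Proof.* Let $\mathcal I$ be the support of $\Phi_j$. By (10) and (15),
$$\sum_{t\in I}\|DY_{t-1}\|_2^2\le\tfrac\lambda2\|D\|_1+\lambda\big(\|D_{\mathcal I}\|_1-\|D_{\mathcal I^c}\|_1\big)=\tfrac{3\lambda}2\|D_{\mathcal I}\|_1-\tfrac\lambda2\|D_{\mathcal I^c}\|_1.$$
Thus $\|D\|_1\le4\|D_{\mathcal I}\|_1\le4\sqrt{d_j}\|D\|_F$. By (12) on $I\cap S_j$ and A3, the left side is at least
$$h\big(\kappa-32C_0d\sqrt{L/h}\big)\|D\|_F^2\ge\kappa h\|D\|_F^2/2.$$
The right side is at most $\frac32\lambda\sqrt{d_j}\|D\|_F$, and the first two bounds follow. Finally, (10) and (15) place $Q_I(\psi)-Q_I(\Phi_j)$ between $-\frac14\lambda\|D\|_1$ and $\frac54\lambda\|D\|_1$. ∎

Note that $\widehat\psi(I,\eta)$ always satisfies (15) with $\lambda=|I|\eta$.

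## Appendix B: Proofs of the Main Results

**Proof of Theorem 1 under T1.** Suppose that no candidate lies within $r$ of $t_j$. Then $\widehat\beta$ takes a single value $B$ on the blocks meeting $[t_j-r,t_j+r]$. Let $I$ be the union of the blocks contained in $[t_j-r,t_j)$. By A3, $I\subset S_j$ and $|I|\ge r/2$.

Replace $B$ by $\Phi_j$ on $I$. This raises the total variation by at most $2\|B-\Phi_j\|_1$. With $\lambda=\rho|I|$, the optimality of $\widehat\beta$ gives
$$Q_I(B)+\lambda\|B\|_1\le Q_I(\Phi_j)+\lambda\|\Phi_j\|_1+2\mu\|B-\Phi_j\|_1.$$
By T1, $2\mu\le\lambda/4$. By (5) and (11), $\|W_I(\Phi_j)\|_\infty\le\lambda/8$. Lemma 2 yields $\|B-\Phi_j\|_F\le C\sqrt d\,\rho\to0$.

The blocks contained in $[t_j,t_j+r]$ give $\|B-\Phi_{j+1}\|_F\to0$ in the same way. This contradicts $\|\Phi_{j+1}-\Phi_j\|_F\ge\nu$. Since $\Delta>2r$, different breaks have different candidates. ∎

The next two proofs use the first step only through the conclusion of Theorem 1. They rely on the following consequences of A3 and A4:

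$$d^2L=o(r),\qquad d^3r=o(a),\qquad a=o(R),\qquad da=\sqrt{RL}.\tag{16}$$

**Proof of Theorem 2.** Define the gain at $s$ by
$$G(s)=Q_{I_s}(\widehat\psi_s)-Q_{I_s^-}(\widehat\psi_s^-)-Q_{I_s^+}(\widehat\psi_s^+).$$
Then $\mathrm{LIC}(A)=\mathrm{LIC}(\emptyset)+\sum_{s\in A}\{\omega-G(s)\}$. A candidate is therefore retained if $G(s)>\omega$ and discarded if $G(s)<\omega$.

*Candidates at distance at least $a$ from all breaks.* The three windows lie in one segment $S_j$. By A5(b), (11) and Lemma 2, each term of $G(s)$ is within $CdL$ of its value at $\Phi_j$. The values at $\Phi_j$ cancel, so $G(s)\le CdL<\omega$.

*Candidates with $|s-t_j|\le r$.* By (13) and A5(a), $2\|W_{I_s}(0)\|_\infty<2a\eta_s$ when $c$ is large. Hence $\widehat\psi_s=0$, by (10). The definition of $\widehat\psi_s^-$ gives
$$Q_{I_s^-}(\widehat\psi_s^-)-Q_{I_s^-}(\Phi_j)\le a\eta_s^-\|\Phi_j\|_1\le C\sqrt{a\omega}=o(a).$$
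Apply (10)–(12) on $I_s^-\cap S_j$, and (14) on the at most $r$ remaining points. This gives
$$Q_{I_s^-}(0)-Q_{I_s^-}(\Phi_j)\ge\kappa(a-r)\|\Phi_j\|_F^2-Cd^2\sqrt{aL}-Cd^2r.$$
Both error terms are $o(a)$ by (16). The same bounds hold on $I_s^+$ with $\Phi_{j+1}$. Since $\|\Phi_j\|_F^2+\|\Phi_{j+1}\|_F^2\ge\nu^2/2$,
$$G(s)\ge\kappa\nu^2(a-r)/2-o(a)>\omega.$$

Thus $\widetilde{\mathcal A}$ lies in the union of the intervals $(t_j-a,t_j+a)$. By Theorem 1, it has a point within $r$ of each $t_j$. These intervals have diameter at most $2a$ and are more than $2a$ apart, so their intersections with $\widetilde{\mathcal A}$ are exactly the clusters. ∎

**Proof of Theorem 3.** Since $|s_j-t_j|\le a$, all but at most $a$ points of $I=[s_j-R,s_j)$ lie in $S_j$. By (11), (13) and (16),
$$\|W_I(\Phi_j)\|_\infty\le C\sqrt{RL}+Cda\le C\sqrt{RL}.$$
For $c$ large, Lemma 2 therefore applies with $\lambda=c\sqrt{RL}$. The right window is treated identically, and so
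$$\|\widetilde\psi_j^--\Phi_j\|_1+\|\widetilde\psi_j^+-\Phi_{j+1}\|_1\le Cd\sqrt{L/R}=CL/a.$$
By (14), on any interval $U$ inside a segment with $|U|\ge L$, replacing these estimates by their targets changes $Q_U$ by at most $C|U|dL/a=o(|U|)$.

The cluster $\mathcal B_j$ has a point within $r=o(a)$ of $t_j$. Hence $(l_j,u_j)$ contains both $t_j$ and $t_j+q$. It is also contained in $(t_j-2a,t_j+2a)$.

If $l_j<s\le t_j-K_0L$, take $U=[s,t_j)$. Lemma 1(b) gives
$$V_j(s)-V_j(t_j)=Q_U(\widetilde\psi_j^+)-Q_U(\widetilde\psi_j^-)\ge\{\kappa\nu^2/2-o(1)\}|U|>0.$$
If $t_j+q+K_0L\le s<u_j$, take $U=[t_j+q,s)$. In the same way,
$$V_j(s)-V_j(t_j+q)=Q_U(\widetilde\psi_j^-)-Q_U(\widetilde\psi_j^+)>0.$$
No such $s$ minimizes $V_j$. Thus $|\widetilde t_j^f-t_j|\le K_0L+q\le KL$ for every $j$. ∎

## Appendix C: The Displayed Penalties

**Proof of Proposition 1.** (i) Here $\rho=C_2\sqrt L\to\infty$, while $\|W_{J_i}(0)\|_\infty\le Cb$ by (13). By (10), for $\beta\ne0$,
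$$\mathcal F(\beta)-\mathcal F(0)\ge\sum_i\big(\rho b-2\|W_{J_i}(0)\|_\infty\big)\|\beta_i\|_1>0.$$

(ii) Take $p=n$, $q=\sigma=1$, and two breaks $t_1=\lfloor n/2\rfloor$ and $t_2=t_1+\lceil\sqrt{nL}\rceil$. Let $\Phi_1=\Phi_3=0$ and $\Phi_2=\mathrm{diag}(1/2,0,\dots,0)$. Then A1–A4 hold with $b=\lceil L\rceil$, $r=L^2$ and $a=\lceil L^3\rceil$.

The $(y,Y)$ block of $\Sigma_t$ vanishes outside $S_2$. Lemma 1(a) therefore gives $\|W_I(0)\|_\infty\le C\sqrt{nL}<\mu/2$ for every interval, once $C_1$ is large. By (10) and summation by parts, for $\beta\ne0$,
$$\mathcal F(\beta)-\mathcal F(0)\ge\sum_i\big(\mu-2\|W_{J_i\cup\dots\cup J_N}(0)\|_\infty\big)\|\beta_i-\beta_{i-1}\|_1>0.\qquad∎$$

**Proof of Theorem 1 under T2.** New jumps are now too expensive for the argument of Appendix B. We instead delay the existing jumps, which does not increase the total variation.

Suppose again that $\widehat\beta=B$ on the blocks meeting $[t_j-r,t_j+r]$. Let $J_{i_0}$ contain $t_j$, and set
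$$H=\lceil3\mu/(\rho b)\rceil,\qquad w_i=(1+1/H)^{-|i-i_0|}.$$
Then $|w_{i+1}-w_i|\le w_i/H$. From T2 and (16) we have $\Delta\ge\sqrt n$ and $\mu\ge\sqrt{RL}=da$. Consequently
$$dr=o(\mu),\qquad r=o(Hb),\qquad 3\mu\le\rho Hb\le4\mu,$$
and every segment contains more than $H$ full blocks. If $v_l$ is the largest weight of a block meeting $S_l$, it follows that $\sum_lv_l\le C$.

Write $\Phi_{l,k}$ for row $k$ of $\Phi_l$, and put $\alpha_k=\sum_lv_l\|\Phi_{l,k}\|_1$. Since $\|\Phi_l\|_{\rm op}\le C$, we have $\sum_k\|\Phi_{l,k}\|_1^2\le Cd$. By the Cauchy–Schwarz inequality,

$$\sum_k(\alpha_k+\alpha_k^2)\le Cd.\tag{17}$$

Criterion (2) separates over rows. Fix a row $k$, let $\widehat\beta_i$ and $Q$ refer to that row, and write $\alpha=\alpha_k$, $\phi=\Phi_{j,k}$ and $\nabla\beta_i=\beta_i-\beta_{i-1}$.

*Step 1: a local bound on the fitted path.* Let $\phi(t)$ be the true row at time $t$, and let $\phi_i$ be its value at the first point of $J_i$, with $\phi_0=0$. Put
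$$D_i=\widehat\beta_i-\phi_i,\qquad P_i(\beta)=\sum_{t\in J_i}\{(\beta-\phi(t))Y_{t-1}\}^2,\qquad \xi_i=\sum_{t\in J_i}e_{t,k}Y_{t-1}.$$
Then $Q_{J_i}(\widehat\beta_i)-Q_{J_i}(\phi_i)=P_i(\widehat\beta_i)-P_i(\phi_i)-2D_i\xi_i$.

Compare $\widehat\beta$ with the path $\widehat\beta_i-w_iD_i$, whose increments are
$$(1-w_i)\nabla\widehat\beta_i+w_i\nabla\phi_i-(w_i-w_{i-1})D_{i-1}.$$
Optimality and convexity give
$$\begin{aligned}&\sum_iw_i\big\{P_i(\widehat\beta_i)+\rho b\|\widehat\beta_i\|_1+\mu\|\nabla\widehat\beta_i\|_1\big\}\\&\quad\le\sum_iw_i\Big\{P_i(\phi_i)+\rho b\|\phi_i\|_1+\mu\|\nabla\phi_i\|_1+\frac\mu H\|D_i\|_1+2D_i\xi_i\Big\}.\end{aligned}$$
By Lemma 1(a), $\|\sum_{l\ge i}\xi_l\|_\infty\le\mu/4$ when $C_1$ is large. Summation by parts yields
$$2\sum_iw_iD_i\xi_i\le\frac\mu2\sum_iw_i\big(\|\nabla D_i\|_1+\|D_i\|_1/H\big).$$
Since $3\mu/(2H)\le\rho b/2$, we obtain

$$\begin{aligned}&\sum_iw_i\Big\{P_i(\widehat\beta_i)+\frac{\rho b}2\|\widehat\beta_i\|_1+\frac\mu2\|\nabla\widehat\beta_i\|_1\Big\}\\&\quad\le\sum_iw_i\Big\{P_i(\phi_i)+\frac{3\rho b}2\|\phi_i\|_1+\frac{3\mu}2\|\nabla\phi_i\|_1\Big\}\le C\mu\alpha.\end{aligned}\tag{18}$$

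The last inequality uses three facts:

- The weights of the blocks meeting $S_l$ sum to at most $2(H+1)v_l$.
- The path $\phi_i$ jumps only at $i=1$ and once per break, and adjacent weights differ by a factor of at most 2.
- $P_i(\phi_i)$ vanishes unless $J_i$ straddles a break. If the row jumps by $\delta$ there, then $P_i(\phi_i)\le Cr\|\delta\|_1^2\le Cdr\|\delta\|_1\le\mu\|\delta\|_1$.

Let $\mathcal J=\{i_0-H,\dots,i_0-1\}$. These blocks lie in $S_j$ and have weights at least $1/e$. By (18), the average of $\|\widehat\beta_i\|_1$ over $\mathcal J$ and the variation over $\mathcal J$ are both at most $C\alpha$. Also $\|\phi\|_1\le2\alpha$. Hence

$$\sum_{i\in\mathcal J}P_i(\widehat\beta_i)\le C\mu\alpha,\qquad \sum_{i\in\mathcal J}\|\nabla\widehat\beta_i\|_1+\max_{i\in\mathcal J}\big(\|\widehat\beta_i\|_1+\|D_i\|_1\big)\le C\alpha.\tag{19}$$

*Step 2: one accurate block.* Let $g(\beta)=(\beta-\phi)\Gamma_j(\beta-\phi)'$. By (19), the matrices $D_i'D_i$, $i\in\mathcal J$, have $\ell_1$ norms and total variation at most $C\alpha^2$. Summation by parts and Lemma 1(a) give
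$$\sum_{i\in\mathcal J}\{b\,g(\widehat\beta_i)-P_i(\widehat\beta_i)\}=\sum_{i\in\mathcal J}\Big\langle D_i'D_i,\sum_{t\in J_i}(\Gamma_j-Y_{t-1}Y_{t-1}')\Big\rangle\le C\alpha^2\sqrt{HbL}.$$
Divide by $Hb$ and use (5) and (19). For some $s\in\mathcal J$,

$$g(\widehat\beta_s)\le C\rho(\alpha+\alpha^2).\tag{20}$$

*Step 3: delaying the path.* Let $\ell=\lceil r/(2b)\rceil$. On the last $\ell$ blocks of $\mathcal J$, the fit equals $B_k$, the $k$th row of $B$. We claim that (20) holds for $B_k$ as well, with a larger constant. This is immediate if $s\ge i_0-\ell$.

Otherwise, replace $\widehat\beta_i$ by $\widehat\beta_{\max(s,i-\ell)}$ for $s\le i<i_0$. This inserts $\ell$ copies of $\widehat\beta_s$ and deletes $\ell$ copies of $B_k$ while preserving the order of the values. The total variation does not increase.

Put $\zeta_U(\beta)=Q_U(\beta)-Q_U(\phi)-|U|g(\beta)$. By telescoping, the replacement changes $\sum_{i\in\mathcal J}\zeta_{J_i}(\widehat\beta_i)$ by
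$$\sum_{s<u<i_0}\{\zeta_{U_u}(\widehat\beta_{u-1})-\zeta_{U_u}(\widehat\beta_u)\},\qquad U_u=\bigcup_{u\le i<\min(u+\ell,\,i_0)}J_i.$$
Each $U_u$ lies in $S_j$ and has length at most $r$. By (10), Lemma 1(a) and (19), the $u$th term is at most $C\sqrt{rL}\,(1+\alpha)\|\nabla\widehat\beta_u\|_1$. The optimality of $\widehat\beta$ now gives
$$0\le\ell b\big\{g(\widehat\beta_s)-g(B_k)+\rho\|\widehat\beta_s\|_1\big\}+C\sqrt{rL}\,(\alpha+\alpha^2).$$
Since $\ell b\ge r/2$, the claim follows from (5), (19) and (20).

Summing over rows and using (17), we get $\kappa\|B-\Phi_j\|_F^2\le Cd\rho\to0$. The bounds (19) and Steps 2 and 3 apply equally to the blocks $i_0+H,\dots,i_0+1$, read in that order, with $\Phi_{j+1}$ and $\Gamma_{j+1}$. They give $\|B-\Phi_{j+1}\|_F\to0$, which contradicts A3. ∎
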